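# The Number of Pieces of the SLOPE Solution Path in One and Several Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The SLOPE estimator is a piecewise linear function of its regularization parameter when it is unique and its penalty parameters are strictly decreasing. This article gives a quantitative version of that result, which needs neither assumption and lets the penalty sequence vary in a linear space of any dimension $d$. With $p$ variables and a fixed number $n$ of observations, the worst-case number of affine pieces has exact order $p^{\,n-1+\min\{n,\lfloor (n+d-1)/2\rfloor\}}$. For the usual solution path the order is $p^{\lfloor 3n/2\rfloor-1}$. When all the penalty parameters vary, the worst-case number is $(p^2/n)^{(1+o(1))n}$ as $n\to\infty$, uniformly in $p\ge n$. For $n=p$, a single response can thus produce $p^{(1-o(1))p}$ pieces, which matches the total number of SLOPE patterns on the logarithmic scale.

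## 1 Introduction

Given $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, a SLOPE estimator [2, 17] is a minimizer in

$$\min_{b\in\mathbb R^p}\ \frac12\|y-Xb\|_2^2+\sum_{i=1}^p\lambda_i|b|_{\downarrow i}. \tag{1}$$

Here $|b|_{\downarrow1}\ge\dots\ge|b|_{\downarrow p}$ are the ordered absolute values of $b$, and the penalty sequence lies in

$$\mathcal W=\{\lambda\in\mathbb R^p:\lambda_1\ge\dots\ge\lambda_p\ge0,\ \lambda_1>0\}.$$

Tuning SLOPE means choosing $\lambda$ in a family. This may be a ray $\{\gamma\lambda:\gamma>0\}$, the two-parameter family of OSCAR [4], or all of $\mathcal W$. Exact tuning methods go through the affine pieces of the solution, so the number of pieces governs their cost.

Path algorithms were given for OSCAR in [15], and for SLOPE along a line of penalty sequences in [10]. The closest work is by Dupuis and Tardivel [6]. For $\lambda_1>\dots>\lambda_p>0$, their Theorem 1 shows that each pattern occupies an interval of the ray, and that the fitted value is continuous and piecewise linear. The same holds for the solution if it is unique. They bound the number of pieces by the number of SLOPE patterns, which lies between $2^pp!$ and $(2p+1)^p$, and raise the possibility that this bound is attained.

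More is known for the LASSO. Mairal and Yu [8] proved that its path has $(3^p+1)/2$ pieces in the worst case; see [7] for support vector machines. For fixed $n$, Sepehri and Harris [13] used the upper bound theorem for polytopes to show that, under uniqueness, $O(p^{\lfloor n/2\rfloor})$ sign vectors are accessible as $y$ varies. The accessible patterns of SLOPE are characterized in [11].

In this article we strengthen Theorem 1 of [6] by determining the order of the number of pieces, for every fixed $n$ and every number of tuning parameters. The upper bound is a count of faces, and holds without uniqueness and with ties in $\lambda$. The main point is the converse: one response $y$ suffices to reach this bound, up to a factor depending only on $n$. When all the penalty parameters vary, we also determine the logarithmic asymptotics as $n\to\infty$, uniformly in $p\ge n$. Proofs are in the appendix.

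## 2 Basic notions on SLOPE

We mostly use the notation of [3, 6, 11]. In particular, $\mathbb R^{p+}=\{\lambda:\lambda_1>\dots>\lambda_p>0\}$.

### 2.1 Sorted $\ell_1$ norm and its dual ball

For $\lambda\in\mathcal W$, let $J_\lambda(b)=\sum_i\lambda_i|b|_{\downarrow i}$. Write $\sigma_j(\lambda)=\lambda_1+\dots+\lambda_j$. Let $\Sigma=\{-1,0,1\}^p\setminus\{0\}$, and let $|s|$ be the size of the support of $s\in\Sigma$. The unit ball of the dual norm is the signed permutahedron [9]

$$P(\lambda)=\{v\in\mathbb R^p: s'v\le\sigma_{|s|}(\lambda)\text{ for all }s\in\Sigma\}.$$

For $v\in P(\lambda)$, the set of saturated inequalities is

$$T(v,\lambda)=\{s\in\Sigma:s'v=\sigma_{|s|}(\lambda)\}.$$

Whenever we write $T(v,\lambda)$, it is understood that $v\in P(\lambda)$.

### 2.2 SLOPE pattern

**Definition 1** *The* pattern *$m=\operatorname{patt}(b)$ is obtained from $b$ by keeping the signs and replacing the distinct non-null absolute values, in increasing order, by $1,\dots,k$. Its* chain *is $\mathcal C(m)=\{s^1,\dots,s^k\}$, where $s^j_i=\operatorname{sign}(m_i)\mathbf 1(|m_i|\ge k+1-j)$. We set $\mathcal C(0)=\emptyset$.*

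**Example 1** *For $b=(5,-2,0,5)'$ we have $m=(2,-1,0,2)'$, $s^1=(1,0,0,1)'$ and $s^2=(1,-1,0,1)'$.*

A pattern is the sum of its chain. A vector $b$ has pattern $m$ exactly when $b=\sum_j\theta_js^j$ with all $\theta_j>0$, and then $J_\lambda(b)=\sum_j\theta_j\sigma_{|s^j|}(\lambda)$.

With $s^0=0$, let $U_m$ have columns $s^j-s^{j-1}$, and put $\tilde X_m=XU_m$. Let $\tilde\lambda_m$ have components $\sigma_{|s^j|}(\lambda)-\sigma_{|s^{j-1}|}(\lambda)$.

**Definition 2** *A pattern $m$ is* regular *if the vectors $Xs$, $s\in\mathcal C(m)$, are linearly independent. For regular $m$ we define the affine map*

$$\beta_m(\lambda)=U_m(\tilde X_m'\tilde X_m)^{-1}(\tilde X_m'y-\tilde\lambda_m),\qquad \beta_0(\lambda)=0 .$$

### 2.3 Subdifferential of the sorted $\ell_1$ norm

Let $\mathcal S(\lambda)$ be the solution set of (1). It is nonempty, and its elements share one fitted value $\widehat{\rm fit}(\lambda)=Xb$. Since $\partial J_\lambda(b)=\{v\in P(\lambda):b'v=J_\lambda(b)\}$, the optimality condition reads

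$$b\in\mathcal S(\lambda)\iff v=X'(y-Xb)\in P(\lambda)\ \text{ and }\ \mathcal C(\operatorname{patt}(b))\subset T(v,\lambda). \tag{2}$$

## 3 Solution paths and their number of pieces

### 3.1 Solution set and fitted value

The qualitative arguments of [6] extend directly from a ray to $\mathcal W$.

**Proposition 1** *Let $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$.*

1. *For each pattern $m$, the set $I_m$ of those $\lambda\in\mathcal W$ for which some solution has pattern $m$ is convex. If $m\neq0$, then $\widehat{\rm fit}(\lambda)=(\tilde X_m')^+(\tilde X_m'y-\tilde\lambda_m)$ on $I_m$, where $^+$ denotes the pseudo-inverse. If $m$ is regular, the solution with pattern $m$ is $\beta_m(\lambda)$.*
2. *Every $\mathcal S(\lambda)$ contains a vector with a regular pattern.*
3. *The fitted value is continuous on $\mathcal W$. The solution is continuous on any subset of $\mathcal W$ on which it is unique.*

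The following way of counting pieces does not require uniqueness.

**Definition 3** *A* family *is a linear subspace $F\subset\mathbb R^p$ that meets $\mathcal W$. Let $N(X,y,F)$ be the least number of affine maps $F\to\mathbb R^p$ such that, at each $\lambda\in F\cap\mathcal W$, one of them takes a value in $\mathcal S(\lambda)$. Let $N(n,p,d)$ be the maximum of $N(X,y,F)$ over $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and families of dimension at most $d$.*

### 3.2 Families with $d$ parameters

**Theorem 1** *Let $1\le n\le p$, $d\ge1$, and*

$$E=E(n,d)=n-1+\min\Big\{n,\Big\lfloor\frac{n+d-1}2\Big\rfloor\Big\}.$$

1. *For every $X\in\mathbb R^{n\times p}$ and every family $F$ of dimension at most $d$, there is a set $\mathcal M$ of at most $16(24p)^E$ regular patterns with the following property: for all $y\in\mathbb R^n$ and $\lambda\in F\cap\mathcal W$, some $m\in\mathcal M$ satisfies $\beta_m(\lambda)\in\mathcal S(\lambda)$.*
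2. *For every $X$, $y$ and $\lambda\in\mathcal W$, there is a continuous piecewise linear path $\gamma\in(0,+\infty)\mapsto\widehat\beta(\gamma)\in\mathcal S(\gamma\lambda)$ with at most $16(24p)^{\lfloor3n/2\rfloor-1}$ pieces.*
3. *The exponent is optimal: for $p\ge3n$,*

$$\Big\lfloor\frac p{3n}\Big\rfloor^{E}\le N(n,p,d)\le16\,(24p)^{E}.$$

*For $d=1$, the lower bound is reached on a ray in $\mathbb R^{p+}$ along which the solution is unique.*

For fixed $n$, the path studied in [6] therefore has $\Theta(p^{\lfloor3n/2\rfloor-1})$ pieces in the worst case. Two more tuning parameters raise the exponent by one, until it reaches $2n-1$ at $d=n+1$. For instance, when $n=4$ the exponents for $d=1,\dots,5$ are $5,5,6,6,7$, while the LASSO has $O(p^2)$ pieces.

**Remark 1** *In statements 1 and 2, $n$ may be replaced by the rank of $X\neq0$. Continuous selections of non-unique solutions are a known topic in parametric quadratic programming [14] and for the LASSO [16]. The contribution of statement 2 is the number of pieces.*

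Continuous selections need not exist when $d\ge2$.

**Example 2** *Let $X=(2\ \ 1)$, $y=7$ and $\lambda=(\lambda_1,1)'$, with $\lambda_1$ near $2$. By (2), the unique solution is $(\frac{14-\lambda_1}4,0)'$ if $\lambda_1<2$, and $\frac{20-\lambda_1}9(1,1)'$ if $\lambda_1>2$. The two limits at $\lambda_1=2$ are $(3,0)'$ and $(2,2)'$.*

### 3.3 Varying all the penalty parameters

The bounds in Theorem 1 differ by a factor that grows with $n$. For $F=\mathbb R^p$, a second construction closes this gap on the logarithmic scale.

**Theorem 2** *Let $1\le n\le p$.*

1. *We have $N(n,p,p)\le3(6p)^{2n-1}/n!$.*
2. *If $k,\ell,q\ge1$ are integers with $(k+1)(\ell+1)+1\le n$ and $n+2k\ell(q-1)\le p$, then $N(n,p,p)\ge(k!\,q^{2k})^\ell$. When $n=p$, this bound is reached with $X'X$ arbitrarily close to the identity.*
3. *As $n\to\infty$, uniformly in $p\ge n$,*

$$\log N(n,p,p)=\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big)\,n\log\frac{p^2}{n}.$$

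When $X'X$ is exactly the identity, the solution inherits its signs and its ordering from $X'y$ [2], so a given $y$ yields at most $2^p$ patterns. By Theorem 2, arbitrarily close designs can yield $p^{(1-o(1))p}$.

## 4 Conclusion and future works

Theorem 1 gives the exact order of the number of pieces for a fixed number of observations. Theorem 2 shows that, on the logarithmic scale, the number of SLOPE patterns is attained once all the penalty parameters may vary.

Two questions are not settled here. For a single ray with $n$ comparable to $p$, our bounds are far apart. Also, the families in the lower bound of Theorem 1 are built for the purpose, and a prescribed family such as OSCAR may have a smaller exponent.

## 5 Appendix

### Proof of Proposition 1

**1)** By (2), the pairs $(b,\lambda)$ with $\operatorname{patt}(b)=m$ and $b\in\mathcal S(\lambda)$ are described by linear equalities and inequalities. Their projection $I_m$ is thus convex. The equalities $s'v=\sigma_{|s|}(\lambda)$ for $s\in\mathcal C(m)$ amount to $\tilde X_m'(y-Xb)=\tilde\lambda_m$. Together with $b\in\operatorname{col}(U_m)$, this gives both formulas.

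**2)** Let $b$ be a solution with pattern $m$. By Carathéodory's theorem, $Xb$ is a positive combination of a linearly independent, possibly empty, subfamily of $(Xs)_{s\in\mathcal C(m)}$. The same combination of the vectors $s$ has a regular pattern and satisfies (2).

**3)** Solutions satisfy $\lambda_1\|b\|_\infty\le\frac12\|y\|_2^2$, so they are locally bounded. The objective is continuous in $(b,\lambda)$, so a limit of solutions is a solution. Both claims follow. ∎

### Counting saturated inequalities

**Lemma 1** *Let $\lambda\in\mathbb R^{p+}$, $s\in T(v,\lambda)$, $j=|s|$ and $\tau=(\lambda_j+\lambda_{j+1})/2$, where $\lambda_{p+1}=0$. Then $|v_i|\ne\tau$ and $s_i=\operatorname{sign}(v_i)\mathbf 1(|v_i|>\tau)$ for all $i$. In particular, the elements of $T(v,\lambda)$ have distinct sizes and form the chain of a pattern.*

**Proof:** If $s_i\ne0$, setting $s_i$ to zero shows that $s_iv_i\ge\lambda_j$. If $s_i=0$, setting it to $\pm1$ shows that $|v_i|\le\lambda_{j+1}$. ∎

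**Lemma 2** *Given $X\in\mathbb R^{n\times p}$, let $t_j$ be the number of $j$-element sets contained in $T(X'u,\lambda)$ for some $u\in\mathbb R^n$ and $\lambda\in\mathbb R^{p+}$. Then $t_j\le2(6p)^{n+j-1}/j!$.*

**Proof:** The case $j=0$ is clear, so let $j\ge1$ and $r=n+j-1$. By Lemma 1, each ordering of such a set gives a point $(u,\tau_1,\dots,\tau_j)\in\mathbb R^{r+1}$ outside the $2pj\le2pr$ hyperplanes $X_i'u=\pm\tau_l$. The region containing this point determines the ordered set. By Schläfli's bound [5], $h$ hyperplanes through the origin of $\mathbb R^{r+1}$ create at most $2\sum_{i\le r}\binom{h-1}i$ regions. Hence

$$j!\,t_j\le2\sum_{i\le r}\binom{2pr}i\le2(2ep)^r\le2(6p)^r. \qquad ∎$$

### Proof of Theorem 1: upper bounds

The case $X=0$ is trivial. Otherwise, expressing $X$ and the projection of $y$ in an orthonormal basis of $\operatorname{col}(X)$ leaves $X'X$ and $X'y$ unchanged. Since $E$ is non-decreasing in $n$ and $d$, we may assume $\operatorname{rk}(X)=n$ and $\dim F=d$.

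**1: the case $d>n$)** Here $E=2n-1$. Let $\mathcal M$ consist of the regular patterns whose chain is contained in some $T(X'u,\lambda)$ with $\lambda\in\mathbb R^{p+}$. For $j<n$, the bound of Lemma 2 grows by a factor at least $6$ from $j$ to $j+1$. Therefore

$$|\mathcal M|\le\sum_{j=0}^nt_j\le\frac{3(6p)^{2n-1}}{n!}. \tag{3}$$

By Proposition 1 and (2), $\mathcal M$ has the required property on $\mathbb R^{p+}$. Any $\lambda\in\mathcal W$ is a limit of points of $\mathbb R^{p+}$, and one $m\in\mathcal M$ serves along a subsequence. Then $\beta_m(\lambda)\in\mathcal S(\lambda)$.

**1: the case $d\le n$)** Put $D=n+d-1$ and $k=\lfloor D/2\rfloor$, so that $E=n-1+k$. Let $F_1=\{\lambda\in F:\lambda_1=1\}$. Take $\delta\in\mathbb R^{p+}$ and numbers $0<\varepsilon_j<\delta_j-\delta_{j+1}$, with the convention $\delta_{p+1}=\lambda_{p+1}=0$. Let $Q$ be the set of $(u,\lambda)\in\mathbb R^n\times F_1$ such that

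$$s'X'u-\sigma_{|s|}(\lambda)\le\sigma_{|s|}(\delta)\quad(s\in\Sigma),\qquad\lambda_{j+1}-\lambda_j\le\varepsilon_j\quad(1\le j\le p).$$

On $Q$ we have $\lambda+\delta\in\mathbb R^{p+}$. The second group of inequalities bounds $\lambda$, and the first then bounds $u$. All inequalities are strict at $(0,\lambda)$ when $\lambda\in F_1\cap\mathcal W$. So $Q$ is a polytope of dimension $D$.

By Lemma 1, the inequalities saturated at a point use different entries of the list $\sigma_1(\delta),\dots,\sigma_p(\delta),\varepsilon_1,\dots,\varepsilon_p$ as right-hand sides. If their linear parts on $\mathbb R^n\times F_1$ were dependent, this list would satisfy one of finitely many nontrivial affine equations. We choose $(\delta,\varepsilon)$, as small as we wish, so as to avoid these equations. Saturated inequalities are then always independent. Thus $Q$ is simple, and each vertex saturates exactly $D$ inequalities.

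A face of dimension $D-k$ is determined by its $k$ saturated inequalities. By Lemma 2, the number of such faces is at most

$$\sum_{j=0}^kt_j\binom p{k-j}\le2(6p)^E\,\frac{2^k}{k!}\le4(6p)^E .$$

We now use Seidel's argument [12]. Orient the edges of $Q$ by a generic linear function. At each vertex, at least $D-k$ edges go up or at least $D-k$ go down. The vertex is therefore the lowest or the highest point of a face of dimension $D-k$. So $Q$ has at most $8(6p)^E$ vertices.

Let $\mathcal M_{\delta,\varepsilon}$ consist of the regular patterns whose chain is contained in $T(X'u,\lambda+\delta)$ for some $(u,\lambda)\in Q$. Such a chain is saturated at a vertex, whence

$$|\mathcal M_{\delta,\varepsilon}|\le2^D\cdot8(6p)^E\le16(24p)^E .$$

Let $(\delta,\varepsilon)\to0$ along a sequence on which $\mathcal M_{\delta,\varepsilon}$ is a constant set $\mathcal M$. Fix $y$, $\lambda\in F_1\cap\mathcal W$ and $\gamma>0$. Take $b\in\mathcal S(\gamma(\lambda+\delta))$ with a regular pattern $m$. By (2), $((y-Xb)/\gamma,\lambda)\in Q$ and $m\in\mathcal M$. Along a subsequence $m$ is constant, and in the limit $\beta_m(\gamma\lambda)\in\mathcal S(\gamma\lambda)$.

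**2)** Normalize $\lambda_1=1$ and apply the above with $F_1=\{\lambda\}$. Independence now means that the vectors $Xs$, $s\in T(X'u,\lambda+\delta)$, are independent. By (2), the fitted value then determines the solution at $\gamma(\lambda+\delta)$. By Proposition 1, the perturbed path is continuous and has at most $|\mathcal M|$ pieces.

Along a subsequence, its ordered list of patterns $m_1,\dots,m_N$ is constant and its nodes converge in $[0,+\infty]$. In the interior of the $i$-th limit interval, $\beta_{m_i}(\gamma\lambda)$ is a solution. At each finite positive limit node, the equalities between consecutive formulas pass to the limit, including those across intervals that have shrunk to a point. The limit formulas therefore define a continuous path of solutions. ∎

### Certifying distinct pieces

Call a regular pattern $m$ *strict at* $\lambda\in\mathbb R^{p+}$ if some $b\in\mathcal S(\lambda)$ has pattern $m$ and $T(X'(y-Xb),\lambda)=\mathcal C(m)$.

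**Lemma 3** *Strictness persists under small changes of $(X,y,\lambda)$. If $K$ different patterns are strict at points of $F$, then $N(X,y,F)\ge K$.*

**Proof:** The vector $\beta_m(\lambda)$ is continuous in $(X,y,\lambda)$, and $X'(y-X\beta_m(\lambda))$ satisfies the equalities indexed by $\mathcal C(m)$ identically. All other requirements are open conditions, which gives the first claim.

By (2) and regularity, $\beta_m$ is the only solution near a point where $m$ is strict. Finitely many proper affine subspaces cannot cover a nonempty open subset of $F$. So any list as in Definition 3 contains $\beta_m|_F$.

Finally, let $m$ and $\bar m$ be strict at $\lambda,\bar\lambda\in F$, and suppose $\beta_m|_F=\beta_{\bar m}|_F$. Evaluating at $\bar\lambda$ gives $\mathcal C(m)\subset\mathcal C(\bar m)$. By symmetry, $m=\bar m$. ∎

**Lemma 4** *Let $Z\in\mathbb R^{n\times p}$, $c\in\mathbb R^n$, and let $G$ be symmetric positive definite. Put $X=G^{-1/2}Z$ and $y=G^{-1/2}c$. Let $\lambda\in\mathbb R^{p+}$, $t>0$ and $w\in\mathbb R^n$ with $Z'w\in P(\lambda)$. Suppose that the vectors $Zs$, $s\in T(Z'w,\lambda)$, are independent, and that $tc-Gw=\sum_s\theta_sZs$ with all $\theta_s>0$. Then the pattern with chain $T(Z'w,\lambda)$ is strict at $\lambda/t$.*

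**Proof:** The vector $b=\frac1t\sum_s\theta_ss$ has this pattern, and $X'(y-Xb)=Z'w/t$. Apply (2). ∎

### Proof of Theorem 1: lower bound

We let $n-1$ coordinates act at widely separated scales, so that their numbers of states multiply. This principle underlies the construction of Mairal and Yu [8] and the deformed products of [1]. Lemma 5 implements it by an explicit metric.

Fix $a_1,\dots,a_{n-1}>0$ and define $g:\mathbb R^{n-1}\to\mathbb R^{n-1}$ by

$$g_l(z)=a_l^2z_l+5a_l\sum_{j<l}(l-j)a_jz_j. \tag{4}$$

Fix also affine functions $v_1,\dots,v_{p-1}$ on $\mathbb R^{n-1}$, a vector $g^0\in\mathbb R^{n-1}$, and an affine subspace $\mathcal A\subset\mathbb R^{p-1}$ of dimension at most $d-1$. For $S\subset\{1,\dots,p-1\}$, define the *excess* and its gradient by

$$\operatorname{exc}(S;z,\mu)=\sum_{i\in S}v_i(z)-\sigma_{|S|}(\mu),\qquad\nabla_S=\sum_{i\in S}\nabla v_i .$$

A *state* is a pair $(z,\mu)$, with $\mu\in\mathcal A$ strictly decreasing, that satisfies two conditions:

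- exactly $n$ sets $S$ maximize the excess;
- their gradients are affinely independent, and $g(z)-g^0$ is a convex combination of them with positive coefficients.

**Lemma 5** *Suppose that $K$ states have pairwise different collections of maximizers. Then, for some $X\in\mathbb R^{n\times p}$, $y$ and family $F$ of dimension at most $d$, there are $K$ patterns strict at points of $F$.*

**Proof:** Choose $\kappa$ so that all $v_i(z)+\kappa$ and $\mu_i+\kappa$ are positive in these states. Let $a_n$ be large and $L=a_n^2$. For $1\le j,l\le n$, put

$$G_{jl}=\big(5\min(j,l)-\mathbf 1(j=l)\big)a_ja_l,\qquad c_l=5l\,a_l .$$

If $x\in\mathbb R^n$ has tail sums $\bar x_l=\sum_{j\ge l}x_j$, then $\sum_{j,l}\min(j,l)x_jx_l=\|\bar x\|_2^2\ge\|x\|_2^2/4$. Hence $G$ is positive definite. For $w\in\mathbb R^n$ and $t=\sum_ja_jw_j$, direct expansion gives

$$(tc-Gw)_l=a_l^2w_l+5a_l\sum_{j<l}(l-j)a_jw_j. \tag{5}$$

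Let $Z$ have columns $Z_i=(\nabla v_i,\ v_i(0)+\kappa)$ for $i<p$, and $Z_p=(g^0,L)$. To a state $(z,\mu)$ associate $\lambda=(L,\mu_1+\kappa,\dots,\mu_{p-1}+\kappa)$. For large $L$, these sequences lie in $\mathbb R^{p+}$ and span a space $F$ of dimension at most $d$.

Fix a state and write $w=(\zeta,1+h/L)$. If $s$ is the indicator of $S\cup\{p\}$, then

$$s'Z'w-\sigma_{|s|}(\lambda)=h+\zeta'g^0+\operatorname{exc}(S;\zeta,\mu)+\frac hL\sum_{i\in S}(v_i(0)+\kappa). \tag{6}$$

Require (6) to vanish for the $n$ maximizers. Without the last term, this is a nonsingular linear system in $(\zeta,h)$, whose solution has $\zeta=z$. So the full system has a solution that converges to this one as $L\to\infty$.

For large $L$, all other inequalities of $P(\lambda)$ are strict at $Z'w$. Indeed, (6) is negative for the other sets $S$. An indicator with $s_p=0$ gives $s'Z'w=O(1)<L$. Finally, all components of $Z'w$ are positive, so changing a sign of $s$ to $-1$ lowers $s'Z'w$.

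Now divide last coordinates by $L$. The $n$ saturated vectors $Zs$ converge to the basis formed by the vectors $(g^0+\nabla_S,1)$. By (5), $tc-Gw$ converges to $(g(z),1)$, which has positive coordinates in this basis. Since $t>0$ for large $L$, Lemma 4 applies. One value of $L$ serves for all $K$ states, and their chains are different. ∎

It remains to build $q^E$ states, where $q=\lfloor p/(3n)\rfloor$. Put

$$k_B=\min(n,d-1),\qquad k_A=\lfloor(n-k_B)/2\rfloor,\qquad k=n-k_A .$$

Then $k-k_A-k_B\in\{0,1\}$ and

$$2k_A+k_B+(k-1)=E. \tag{7}$$

Take $a_l=R^l$ with $R$ large. Below, constants in $O(\cdot)$ depend only on $n$ and $p$.

**Blocks.** We use $k$ blocks. A block is a list of affine functions, together with a strictly decreasing list of as many weights. Its subsets have an excess, defined as above.

*Type A, for $1\le r\le k_A$.* Let $\alpha_1=q+1$, $\alpha_2=q+2$ and $\rho_r=ka_r^2$. The functions are

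$$\rho_r\alpha_1\big(z_r-(\alpha_1+\alpha_2)(i-\tfrac12)\big)\quad\text{and}\quad\rho_r\alpha_2\big(-z_r-(\alpha_1+\alpha_2)(i-\tfrac12)\big),\qquad1\le i\le q .$$

The weights are $-\rho_r\alpha_1\alpha_2(i-\frac12)$ for $1\le i\le2q$. Among subsets with $i$ functions of the first kind and $j$ of the second, the unique best one takes the first $i$ and the first $j$. Its excess is

$$\rho_r\big(\nu z_r-\nu^2/2\big),\qquad\nu=\alpha_1i-\alpha_2j .$$

Since $\alpha_1$ and $\alpha_2$ are coprime, the integers $\nu$ are distinct for $0\le i,j\le q$. Choose $(i,j)\in\{1,\dots,q\}^2$ and set $z_r=\alpha_1i-\alpha_2j+\frac12$. The block then has exactly two maximizers, $(i,j)$ and $(i-1,j-1)$, with derivatives $\rho_r(z_r\mp\frac12)$. The whole block has derivative $-\rho_rq$.

*Type B, for $k_A<r\le k_A+k_B$.* The functions are the constants $\frac12-2i$, and the weights are $-i-\xi_r$, for $1\le i\le q$. The first $j$ functions have excess $j\xi_r-j^2/2$. Choose $\xi_r\in\{1,\dots,q\}$. The unique maximizer consists of the first $\xi_r$ functions.

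The remaining block, if there is one, is empty.

Let $\varphi_r$ be the maximal excess in block $r$, and $\psi_r$ the excess of the whole block. For $2\le r\le k$, put

$$h_r=\varphi_{r-1}-\psi_{r-1}-\varphi_r .$$

All function values, weights and numbers $h_r$ are $O(R^{2k_A})$. Let $H=R^{2k_A+1}$, and subtract $2rH$ from all functions and weights of block $r$. This does not change its excesses.

**Separators.** For $2\le r\le k$, write $x_r=z_{k_A+r-1}$ and $\omega_r=a_{k_A+r-1}^2/2\ge RH/2$. Add the $2q$ functions

$$\omega_r(x_r-i)-(2r-1)H\quad\text{and}\quad\omega_r(i-\tfrac12-x_r)-(2r-1)H,\qquad1\le i\le q .$$

Choose $\chi_r\in\{1,\dots,q\}$ and set $x_r=\chi_r+h_r/\omega_r$. These functions fall into three classes.

- The *pivot* is the function of the first kind with $i=\chi_r$. Its value is $h_r-(2r-1)H$.
- The $q-1$ *high* functions are those of the first kind with $i<\chi_r$ and those of the second kind with $i>\chi_r$. Their values are at least $RH/4-O(H)$, and their derivatives sum to $\omega_r(2\chi_r-q-1)$.
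- The other $q$ functions are *low*. Their values are at most $-RH/4+O(H)$.

We have used $2q(n-1)+qk_B\le p-1$ functions. Complete the list with constant functions equal to $-RH$, also called low.

The sequence $\mu$ starts with $(k-1)(q-1)$ fixed decreasing numbers in $(0,1)$. It continues with the weights of block 1, then $-3H$, the weights of block 2, then $-5H$, and so on up to block $k$. It ends with fixed decreasing numbers within distance 1 of $-(2k+1)H$. For large $R$, it is strictly decreasing. It is an affine function of the $k_B\le d-1$ numbers $\xi_r$, which defines $\mathcal A$.

**Maximizers.** For large $R$, the values come in this decreasing order: high functions, block 1, pivot 2, block 2, …, block $k$, low functions. High values exceed every weight, and low values lie below every weight.

A maximizer $S$ consists of $|S|$ largest values, contains all high functions, and contains no low one. So, for some $r$, it consists of the high functions, blocks $1,\dots,r-1$, pivots $2,\dots,r$, and a subset $S_r$ of block $r$. Up to a common constant, the excess of such a set is

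$$\sum_{j<r}(\psi_j+h_{j+1})+\operatorname{exc}(S_r)=\varphi_1-\varphi_r+\operatorname{exc}(S_r).$$

The maximizers are thus obtained by taking any $r$ and any maximizer $S_r$ of block $r$. There are $k+k_A=n$ of them.

**Gradients.** Give the maximizers real coefficients with sum 1. Let $\theta_r$ be the total coefficient for block $r$, and $\Theta_r=\sum_{j\ge r}\theta_j$. For a block of type A, let $\eta_r$ be the coefficient of $(i-1,j-1)$ minus that of $(i,j)$. The corresponding combination of gradients has coordinates

$$\omega_r(2\chi_r-q-1+\Theta_r)\ \text{ along }x_r,\qquad\rho_r\big(\theta_rz_r+\eta_r/2-q\Theta_{r+1}\big)\ \text{ along }z_r. \tag{8}$$

These coordinates determine the $\Theta_r$, hence the $\theta_r$, and then the $\eta_r$. So the gradients are affinely independent. After division by $\omega_r$ and $\rho_r$, (8) is an affine bijection that does not depend on $R$.

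Let $g^0$ have coordinates $\omega_r(q+(r-1)/k)$ along $x_r$ and $\rho_rq(k-r)/k$ along $z_r$. It does not depend on our choices. For $\theta_r=1/k$ and $\eta_r=0$, all coefficients are positive, and adding $g^0$ to (8) gives $2\omega_r\chi_r$ and $a_r^2z_r$. Since $z=O(1)$ and $x_r-\chi_r=O(R^{-2})$, formula (4) shows that this vector differs from $g(z)$ by $O(a_l^2/R)$ in coordinate $l$. The coefficients representing $g(z)-g^0$ are therefore within $O(1/R)$ of these positive ones.

For large $R$, every choice thus gives a state. The maximizers reveal the pairs $(i,j)$, the $\xi_r$ and the $\chi_r$. By (7), we have $q^E$ states with different collections of maximizers. Lemmas 5 and 3 give the lower bound.

When $d=1$, the family is spanned by one $\lambda\in\mathbb R^{p+}$. For Lebesgue-almost every $X$, the solution at $\gamma\lambda$ is unique for all $y$ and all $\gamma>0$ [11, Proposition 3]. By Lemma 3, we may move $X$ slightly to such a matrix and keep all the strict patterns. ∎

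### Proof of Theorem 2

**1)** This is (3), whose proof applies to the whole of $\mathcal W$.

**2)** We use Lemma 4 with $t=1$, in the following form. Suppose that:

- $v=Z'w$ has distinct positive components;
- $b$ has positive components, and $v_i>v_j$ implies $b_i\ge b_j$;
- $Zb=c-Gw$;
- the sums of the columns of $Z$ over the clusters of $b$ (its sets of equal components) are independent.

Start from the decreasing rearrangement of $v$. Slightly increase each of its partial sums that does not end a cluster of $b$. This gives $\lambda\in\mathbb R^{p+}$ with $T(v,\lambda)=\mathcal C(\operatorname{patt}(b))$, so $\operatorname{patt}(b)$ is strict at $\lambda$.

*The design.* The vector $w$ has $n_0=(k+1)(\ell+1)+1$ coordinates. They are groups $w_0,\dots,w_\ell\in\mathbb R^k$, scalars $\bar w_1,\dots,\bar w_{\ell+1}$, and a scalar $w_*$. We always take $\bar w_j=0$ and $w_*=1$.

Let $\omega>0$ be small. Put $V_j=k+3j$, $B_1=k+1$ and $B_{j+1}=B_j+\omega^j$. We describe each column of $Z$ by the corresponding component of $Z'w$.

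- *Sources:* $w_{0,i}+iw_*$, for $1\le i\le k$.
- *Anchors:* $\bar w_j+(V_j-\frac32)w_*$, for $1\le j\le\ell+1$.
- *Copies:* $w_{j,i}+(V_j-r\omega^j)w_*$, for $1\le j\le\ell$, $1\le i\le k$ and $0\le r<q$.
- *Markers:* for each $1\le j\le\ell$ and $1\le h\le k$, the components $(V_j+\omega^jf/(k+1))w_*$ for $q-1$ distinct numbers $f\in(h-\frac23,h-\frac13)$.
- *Top:* $V_{\ell+1}w_*$.

There are $n_0+2k\ell(q-1)\le p$ columns.

Let $A$ act on $(w_0,\dots,w_\ell)$ by $(Aw)_j=w_{j-1}+w_{j+1}$, with missing terms equal to zero. It is symmetric and $\|A\|\le2$. Fix $\varepsilon\in(0,\frac12)$. Let $G$ equal $(I-\varepsilon A)^{-1}(I+\varepsilon A)$ on these coordinates and the identity on the others. It is symmetric positive definite. Let $c$ have components $i$ at $w_{0,i}$, $qB_j$ at $w_{j,i}$ for $j\ge1$, $B_j$ at $\bar w_j$, and a large number $c_*$ at $w_*$.

*The choices.* For each $1\le j\le\ell$, choose a permutation $\pi_j$ of $\{1,\dots,k\}$ and integers $r_{j,i}\in\{0,\dots,q-1\}$. Put

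$$\tau_{j,i}=\omega^j\Big(r_{j,i}+\frac{\pi_j(i)}{k+1}\Big),\qquad\tau_0=\tau_{\ell+1}=\tau_{\ell+2}=0 .$$

For $0\le j\le\ell$, set

$$x_j=\tau_j+\tau_{j+1}/\varepsilon+\tau_{j+2},\qquad w_j=\tau_j-\tau_{j+1}/\varepsilon+\tau_{j+2}.$$

Then $x+w=\varepsilon A(x-w)$, that is, $x=-Gw$ on the group coordinates. Both $x_j$ and $w_j$ equal $\tau_j+o(\omega^j)$ as $\omega\to0$.

Define $b$ as follows.

- Source $i$ gets $i+x_{0,i}$, and anchor $j$ gets $B_j$.
- Copy $(j,i,r)$ gets $B_{j+1}$ if $r<r_{j,i}$, and $B_j$ if $r>r_{j,i}$.
- The *central* copy, with $r=r_{j,i}$, gets $B_j+x_{j,i}-r_{j,i}\omega^j$.
- Among the $q-1$ markers $(j,h)$, choose how many of the largest ones get the value of the central copy with $\pi_j(i)=h$. The others get the value of the central copy with $\pi_j(i)=h-1$, or $B_j$ if $h=1$.
- The top gets the value for which $(Zb)_*=c_*-1$. For large $c_*$, it is the largest component of $b$ under every choice.

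*Verification.* The values of $b$ on the copies of $(j,i)$ sum to $qB_j+x_{j,i}$. It follows that $Zb=c-Gw$.

Up to $o(\omega^j)$, a central copy has

$$v=V_j+\omega^j\frac{\pi_j(i)}{k+1},\qquad b=B_j+\omega^j\frac{\pi_j(i)}{k+1}.$$

For small $\omega$, the copies with $r<r_{j,i}$ have $v\in(V_j+\omega^j,V_j+1)$, and those with $r>r_{j,i}$ have $v\in(V_j-1,V_j)$. The components of $v$ are thus distinct and positive, and $b$ is ordered like $v$.

Each cluster contains exactly one source, anchor, central copy or top. Consider a linear relation between the cluster sums. The coordinates $\bar w_j$ force the coefficients of the anchor clusters to vanish. The coordinates $w_{j,i}$ then do the same for sources and central copies, and $w_*$ does so for the top. Hence the pattern is strict.

The pattern reveals the permutations, the integers $r_{j,i}$ and the splitting of the markers. We obtain $(k!\,q^{2k})^\ell$ strict patterns. Adding null rows, and null columns with small positive decreasing weights, preserves strictness and brings the size to $n\times p$. Lemma 3 gives the bound.

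If $n=p$, then $q=1$, and each column corresponds to its own coordinate. Give the top a fixed large value of $b$. Append $p-n_0$ components with fixed, increasing and still larger values of $v$ and $b$, and extend $G$ by the identity. The relation $x=-Gw$ now reads $b=\bar c-Gv$, where $\bar c$ does not depend on the choices. We may therefore take $Z=I_p$, and then $X'X=G^{-1}\to I_p$ as $\varepsilon\to0$.

**3)** Statement 1 gives $\log N(n,p,p)\le n\log(p^2/n)+O(n)$. In statement 2, take

$$\ell=\lfloor\log n\rfloor,\qquad k=\Big\lfloor\frac{n-1}{\ell+1}\Big\rfloor-1,\qquad q=1+\Big\lfloor\frac{p-n}{2n}\Big\rfloor\ge\frac p{3n}.$$

Then

$$\log N(n,p,p)\ge k\ell(\log k-1+2\log q)\ge n\Big(1-O\Big(\frac1{\log n}\Big)\Big)\Big(\log\frac{p^2}n-O(\log\log n)\Big).$$

Since $\log(p^2/n)\ge\log n$, the claim follows. ∎

## References

[1] N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. In *Advances in Discrete and Computational Geometry*, Contemporary Mathematics 223, pages 57–90. AMS, 1999.

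[2] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès. SLOPE—adaptive variable selection via convex optimization. *The Annals of Applied Statistics*, 9(3):1103–1140, 2015.

[3] M. Bogdan, X. Dupuis, P. Graczyk, B. Kołodziejek, T. Skalski, P. Tardivel, and M. Wilczyński. Pattern recovery by SLOPE. arXiv:2203.12086, 2022.

[4] H. D. Bondell and B. J. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, 64(1):115–123, 2008.

[5] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14(3):326–334, 1965.

[6] X. Dupuis and P. Tardivel. The solution path of SLOPE. In *International Conference on Artificial Intelligence and Statistics*, PMLR 238, pages 775–783, 2024.

[7] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1):168–195, 2012.

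[8] J. Mairal and B. Yu. Complexity analysis of the lasso regularization path. In *Proceedings of the 29th International Conference on Machine Learning*, pages 353–360, 2012.

[9] R. Negrinho and A. Martins. Orbit regularization. *Advances in Neural Information Processing Systems*, 27, 2014.

[10] S. Nomura. An exact solution path algorithm for SLOPE and quasi-spherical OSCAR. arXiv:2010.15511, 2020.

[11] U. Schneider and P. Tardivel. The geometry of uniqueness, sparsity and clustering in penalized estimation. *Journal of Machine Learning Research*, 23(331):1–36, 2022.

[12] R. Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Computational Geometry*, 5(2):115–116, 1995.

[13] A. Sepehri and N. Harris. The accessible lasso models. *Statistics*, 51(4):711–721, 2017.

[14] J. Spjøtvold, P. Tøndel, and T. A. Johansen. Continuous selection and unique polyhedral representation of solutions to convex parametric quadratic programs. *Journal of Optimization Theory and Applications*, 134:177–189, 2007.

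[15] A. Takahashi and S. Nomura. Efficient path algorithms for clustered lasso and OSCAR. arXiv:2006.08965, 2020.

[16] R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7:1456–1490, 2013.

[17] X. Zeng and M. A. T. Figueiredo. Decreasing weighted sorted $\ell_1$ regularization. *IEEE Signal Processing Letters*, 21(10):1240–1244, 2014.
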